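# On the optimal parameters of the TMSSOR method with inexact solves for singular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** With exact solves, one of the three parameters of the triple-parameter modified SSOR (TMSSOR) method has no effect on the spectrum. We ask what it achieves when the leading block $A$ is replaced in the preconditioner by a symmetric positive definite matrix. The two block approximations may be rescaled, and their quality is measured by condition numbers $K,\kappa>1$. For symmetric positive definite $A$ we give explicit parameters that minimize the worst-case pseudo-spectral radius. They are globally optimal if $K\le(\kappa+1)/2$ or $K\ge2\kappa-1$. In between, they are optimal among preconditioners with a positive semidefinite (2,2) block, and attain at least 90% of the best rate without this restriction. For positive real $A$ we show that the best worst-case number of steps per digit has order $K+\sqrt{K\kappa}$, and we find its sharp constant as $\kappa\to\infty$. On the same class, inexact GSOR needs at least order $K\sqrt\kappa$, and TMSSOR with exact solves and the same Schur complement approximation needs at least order $(K-1)\kappa$.

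**Keywords** Singular saddle point problems · TMSSOR method · Inexact solves · Semi-convergence · Optimal parameters

**Mathematics Subject Classification** 65F08 · 65F10

## 1 Introduction

Let $A\in\mathbb R^{m\times m}$ be positive real, and let $B\in\mathbb R^{m\times n}$ satisfy $\operatorname{rank}B<n\le m$. This paper concerns stationary iterations for the consistent singular system

$$\mathcal A\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix}.\tag{1.1}$$

Bai et al. [1] introduced the two-parameter GSOR method, and Zheng et al. [18] extended its analysis to singular systems. Wu et al. [16] proposed the MSSOR method, and Saberi Najafi and Edalatpanah [13] its three-parameter version, TMSSOR. Li and Zhang [8] proved the semi-convergence of TMSSOR for (1.1). For symmetric $A$ they found locally optimal parameters, whose convergence factor equals that of GSOR. Other SOR-type methods with extra parameters also end at the GSOR optimum [6, 10, 15].

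These optimal parameters assume exact solves with $A$. The experiments in [8], however, use an incomplete factorization inside the preconditioner. This suggests a question: *once the solves are inexact, does the third parameter matter, and how should it be chosen?*

With inexact solves, the TMSSOR preconditioner belongs to a family that Krzyżanowski [7] studied for Krylov methods; see also Greif et al. [5]. Convergence bounds for particular stationary members were given by Bank et al. [3], Zulehner [19] and Notay [11], and for nonsymmetric $A$ by Bramble et al. [4]. In optimization, other members appear as the method of Loris and Verhoeven [9] and as alternating gradient descent-ascent [17]. Ozaslan et al. [12] reach the factor $(K-1)/(K+1)$ for $K>2\kappa-1$, even for nonlinear convex problems, by a recurrence with more stored vectors. To our knowledge, the minimax problem over the whole stationary family has not been treated. Methods with further memory, such as [14], lie outside this family and can be faster.

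For symmetric $A$ we find three regimes, each with explicit parameters (Theorem 4.1). In the middle regime, exact optimality is proved only under a semidefiniteness restriction. For positive real $A$, the worst-case gain over inexact GSOR is unbounded. So is the gain over TMSSOR with exact solves and the same Schur complement approximation (Theorems 4.2 and 4.3). Thus a symmetric approximation of $A$ can be much better than $A$ itself.

Section 2 describes the method and the problem classes. Section 3 proves semi-convergence with explicit factors, and Sect. 4 proves the lower bounds. Examples and conclusions follow in Sects. 5 and 6.

## 2 The inexact TMSSOR method

Let $P$ and $Q$ be symmetric positive definite approximations of $A$ and $B^TP^{-1}B$. In the preconditioner $M_{\alpha,\beta,\omega}$ of [8], replace $A$ by $\sigma_PP$ and $Q$ by $\sigma_QQ$, where $\sigma_P,\sigma_Q>0$. The result is

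$$M=\begin{pmatrix}P/d&\tau_2B\\-\tau_1B^T&Q/e-d\tau_1\tau_2B^TP^{-1}B\end{pmatrix},\tag{2.1}$$

with

$$d=\frac{\omega(2-\omega)}{\sigma_P(\beta+\omega-\beta\omega)},\quad e=\frac{\omega(2-\omega)}{\sigma_Q(1-\alpha\omega)(1-\omega+\alpha\omega)},\quad \tau_1=\frac{\beta+\omega-\beta\omega}{\beta(2-\omega)},\quad\tau_2=\frac1{2-\omega}.$$

The iteration matrix is $T=I-M^{-1}\mathcal A$, and one step reads

$$\begin{aligned}u&=dP^{-1}(b-Ax^{(i)}-By^{(i)}),&v&=eQ^{-1}\big(B^T(x^{(i)}+\tau_1u)-q\big),\\x^{(i+1)}&=x^{(i)}+u-d\tau_2P^{-1}Bv,&y^{(i+1)}&=y^{(i)}+v.\end{aligned}$$

By *parameters* we mean arbitrary real $d,e,\tau_1,\tau_2$ with $w:=de\ne0$. Our lower bounds therefore also cover the block diagonal and block triangular iterations. The choice $(\tau_1,\tau_2)=(1,0)$ is inexact GSOR, that is, the parameterized inexact Uzawa method [2].

Fix $K,\kappa>1$. The class $\mathcal P$ consists of all $(A,B,P,Q)$, of any size, such that

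$$\Big\|P^{-1/2}AP^{-1/2}-\frac{K+1}2I\Big\|_2\le\frac{K-1}2$$

and the nonzero eigenvalues of $Q^{-1}B^TP^{-1}B$ lie in $[1,\kappa]$. The subclass $\mathcal S$ has $A=A^T$, so that $P\preceq A\preceq KP$.

Every positive real problem lies in some $\mathcal P$ after $P$ and $Q$ are scaled. For example, let $\bar A=(A+A^T)/2$ and $\sigma=\|\bar A^{-1/2}(A-\bar A)\bar A^{-1/2}\|_2$. A suitable multiple $P$ of $\bar A$ gives $K=(\sigma+\sqrt{1+\sigma^2})^2$.

Let $\nu(T)$ be the pseudo-spectral radius, the largest modulus of an eigenvalue other than $1$. For given parameters, $\nu_{\mathcal S}$ and $\nu_{\mathcal P}$ denote its suprema over the two classes. A congruence of $\mathcal A$ and $M$ with $\operatorname{diag}(P^{-1/2},Q^{-1/2})$ lets us take $P=I$ and $Q=I$ in all proofs.

For scalar blocks $A=a$ and $B=\sqrt g$, the characteristic polynomial of $T$ is

$$\chi_{a,g}(\lambda)=(1-\lambda)^2-t(a,g)(1-\lambda)+wg,\qquad t(a,g)=da+wg(\tau_1+\tau_2-d\tau_1\tau_2a).\tag{2.2}$$

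For TMSSOR, the last bracket equals $1+d\tau_1\tau_2(\sigma_P-a)$. Hence the third effective parameter $\tau_1\tau_2$ multiplies the error of the inner solve, and it disappears when that solve is exact.

Our parameters will all have the form

$$\tau_1=\frac1{1+r},\quad\tau_2=\frac1{1+\rho},\quad e=\frac{(1+r)(1+\rho)}{d\kappa},\qquad 0<\rho<1,\ \ 0\le r\le\rho,\ \ d>0.\tag{2.3}$$

Substitution shows that (2.3) is the TMSSOR method with

$$\alpha=\frac12,\quad\beta=\frac{(1-\rho)(1+r)}{1-\rho r},\quad\omega=1-\rho,\quad\sigma_P=\frac{1-\rho r}d,\quad\sigma_Q=\frac{4(1-\rho)}{(1+\rho)e}.\tag{2.4}$$

It reduces to MSSOR, where $\beta=1$, exactly when $r=\rho$.

## 3 The semi-convergence of the inexact TMSSOR method

Fix $\rho\in(0,1)$. For a real quadratic $f$ with leading coefficient $f_*>0$, put

$$C(f)=f(\rho),\qquad N(f)=f(-\rho),\qquad D(f)=f_*\rho^2-f(0).$$

Part (a) of the next lemma is the classical Schur–Cohn test.

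**Lemma 3.1** (a) *The zeros of $f$ lie in $|\lambda|\le\rho$ if and only if $C(f),N(f),D(f)\ge0$.*

(b) *Let $f_1,f_2$ be two such quadratics with the same leading coefficient, and with associated numbers $C_j,N_j,D_j$. The zeros of $\frac{1+\zeta}2f_1+\frac{1-\zeta}2f_2$ lie in $|\lambda|\le\rho$ for all complex $|\zeta|\le1$ if and only if these six numbers are nonnegative and*

$$\big(\sqrt{C_1N_2}-\sqrt{C_2N_1}\big)^2\le4D_1D_2.\tag{3.1}$$

*Proof* Put $\lambda=\rho(1+s)/(1-s)$, so that $|\lambda|>\rho$ corresponds to $\operatorname{Re}s>0$, $s\ne1$. Then $(1-s)^2f(\lambda)=C+2Ds+Ns^2$. This polynomial is positive at $s=1$. It has no zero in the open right half-plane exactly when its coefficients are nonnegative, which proves (a).

In (b), the six signs are necessary by (a), so assume them. Some member of the family vanishes at $\lambda$ if and only if $|f_1+f_2|\le|f_1-f_2|$ there, that is, $\operatorname{Re}f_1\bar f_2\le0$. With $\xi=\operatorname{Re}s$,

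$$|1-s|^4\operatorname{Re}f_1\bar f_2=h(|s|^2)+2\xi\big[C_1D_2+C_2D_1+(D_1N_2+D_2N_1)|s|^2\big]+2\xi^2(C_1N_2+C_2N_1),$$

where $h(z)=C_1C_2+(4D_1D_2-C_1N_2-C_2N_1)z+N_1N_2z^2$. Condition (3.1) says that $h\ge0$ on $[0,\infty)$. Letting $\xi\downarrow0$ shows that it is necessary.

Conversely, let $h\ge0$ and $\xi>0$. If one of the last two terms is positive, so is the sum. Otherwise all mixed products vanish. Since $C_j+2D_j+N_j>0$, one of $C_1C_2$, $D_1D_2$, $N_1N_2$ is then positive, and $h(|s|^2)>0$. □

For the parameters (2.3), write $E=I-dA$, $\gamma_1=1-d$ and $\gamma_2=1-dK$. We shall require

(C1) $-\rho\le\gamma_2$ and $\gamma_1\le\rho$.

Define $f_\gamma(\lambda)=(\lambda+r)(\lambda+\rho)+\eta(\lambda-1)(\lambda-\gamma)$ for $\eta\ge0$. For real $\gamma$, its three numbers are

$$C=2\rho(\rho+r)-\eta(1-\rho)(\rho-\gamma),\quad N=\eta(1+\rho)(\rho+\gamma),\quad D=\rho(\rho-r)+\eta(\rho^2-\gamma).\tag{3.2}$$

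**Lemma 3.2** *Assume (2.3) and (C1), and take a problem in $\mathcal P$. Let $\lambda\ne1$ be an eigenvalue of $T$ with $|\lambda|>\rho$. Then there are $\eta\in[0,\kappa-1]$ and a unit vector $u\in\mathbb C^m$ such that*

$$(\lambda+r)(\lambda+\rho)F=\eta(1-\lambda),\qquad F=u^*(\lambda I-E)^{-1}u.\tag{3.3}$$

*Moreover, $f_\gamma(\lambda)=0$ for some $\gamma$ in the closed disc with diameter $[\gamma_2,\gamma_1]$. If $A$ is symmetric and $\lambda$ is real, then $\gamma$ is real.*

*Proof* Let $\gamma_0$ and $R$ be the centre and radius of this disc. Then $\|E-\gamma_0I\|_2\le R<|\lambda-\gamma_0|$, so $\lambda I-E$ is invertible.

An eigenvector $(x,y)$ lies in the null space of $\mathcal A-(1-\lambda)M$. The first block row gives $x=-d\tau_2(\lambda+\rho)(\lambda I-E)^{-1}By$, so $y\ne0$. Since $1/e=d\tau_1\tau_2\kappa$, the second row becomes

$$(\lambda+r)(\lambda+\rho)B^T(\lambda I-E)^{-1}By=(1-\lambda)(\kappa I-B^TB)y.$$

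Thus $y$ is in the range of $B^T$, and $g=\|By\|^2/\|y\|^2\in[1,\kappa]$. Multiplying by $y^*$ gives (3.3) with $u=By/\|By\|$ and $\eta=\kappa/g-1$.

For $v=(\lambda I-E)^{-1}u$ we have $\|(\lambda-\gamma_0)v-u\|\le R\|v\|$, that is,

$$(|\lambda-\gamma_0|^2-R^2)\|v\|^2-2\operatorname{Re}\big((\lambda-\gamma_0)F\big)+1\le0.$$

As $\|v\|\ge|F|$, it follows that $|(\lambda-\gamma_0)F-1|\le R|F|$. Hence $F\ne0$, and $\gamma=\lambda-1/F$ has the stated properties. □

**Theorem 3.1** *Assume (2.3), (C1) and*

(C2) $(\kappa-1)(1-\rho)(\rho-\gamma_2)\le2\rho(\rho+r)$,

(C3) $r\rho+(\kappa-1)\gamma_1\le\kappa\rho^2$.

*Then $\nu_{\mathcal S}\le\rho$.*

*Proof* The numbers (3.2) are affine in $\eta$. For $\gamma\in[\gamma_2,\gamma_1]$ they are nonnegative at $\eta=0$ and at $\eta=\kappa-1$, hence in between. Suppose $\lambda$ is as in Lemma 3.2. By Lemma 3.1(a), $\lambda$ is not real.

Let $\xi_i\in[\gamma_2,\gamma_1]$ be the eigenvalues of $E$, and $u_i$ the coordinates of $u$ in an orthonormal eigenbasis. Put

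$$\pi_i=\frac{|u_i|^2(\xi_i+\rho)}{|\lambda-\xi_i|^2}\ge0,\qquad\Pi=\sum_i\pi_i.$$

Then $(\lambda+\rho)F=1+\sum_i\pi_i(\bar\lambda-\xi_i)$. If $\Pi=0$, then (3.3) makes $\lambda$ real. So $\Pi>0$, and we set $\gamma=\sum_i\pi_i\xi_i/\Pi$ and $\vartheta=\Pi|\lambda-\gamma|^2$. This gives

$$(\lambda+\rho)F=1+\frac\vartheta{\lambda-\gamma}.$$

The function $\xi\mapsto|\lambda-\xi|^2/(\xi+\rho)$ is convex for $\xi>-\rho$. Jensen's inequality with weights $\pi_i/\Pi$ yields $|\lambda-\gamma|^2/(\gamma+\rho)\le1/\Pi$, that is, $\vartheta\le\gamma+\rho$.

Now (3.3) is the real quadratic equation $(\lambda+r)(\lambda-\gamma+\vartheta)+\eta(\lambda-1)(\lambda-\gamma)=0$, whose roots are $\lambda$ and $\bar\lambda$. Therefore

$$|\lambda|^2=\frac{r(\vartheta-\gamma)+\eta\gamma}{1+\eta}\le\frac{r\rho+\eta\gamma}{1+\eta}\le\rho^2,$$

where the last step is $D\ge0$ in (3.2). This is a contradiction. □

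For positive real $A$, we use pairs $(c,\ell)$ satisfying

$$2\le c\le\frac{\ell+1}K,\qquad\big(\sqrt{\ell+1-c}-\sqrt{\ell+1-Kc}\big)^2\le(c-2)(Kc-2).\tag{3.4}$$

One such pair is $(3,3K-1)$. Increasing $\ell$ preserves (3.4). By compactness there is a least possible value of $\ell$, denoted by $\Lambda(K)$, and

$$2K-1<\Lambda(K)\le3K-1.$$

**Theorem 3.2** *Let $(c,\ell)$ satisfy (3.4), and choose (2.3) with*

$$\frac1{1-\rho}=\frac12\sqrt{\ell(\kappa-1)}+\frac\ell2+1,\qquad d=c(1-\rho),\qquad r=\rho\,\frac{2-dK}{2+dK}.\tag{3.5}$$

*Then $\nu_{\mathcal P}\le\rho$.*

*Proof* Put $\varepsilon=1-\rho$ and $S=\frac12\sqrt{\ell(\kappa-1)}$. We have $d\ge\varepsilon$ and $dK\le(\ell+1)\varepsilon\le2-\varepsilon$. So (C1) holds and $0<r<\rho$. Also $S\varepsilon\le1$ and $Kc\le2\ell$, whence

$$\rho^2=\varepsilon^2(S+\ell/2)^2\ge\varepsilon^2(S^2+S\ell)\ge\varepsilon^2S^2(1+dK/2).$$

Since $\rho+r=4\rho/(2+dK)$, this means

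$$2\rho(\rho+r)\ge(\kappa-1)\ell\varepsilon^2.\tag{3.6}$$

Suppose $\lambda$ is as in Lemma 3.2. Then $\eta>0$, because $\lambda\ne-r,-\rho$. We apply Lemma 3.1(b) to $f_{\gamma_1}/\eta$ and $f_{\gamma_2}/\eta$. Let $c_1=c$, $c_2=Kc$ and $\ell'=2\rho(\rho+r)/(\eta\varepsilon^2)$, so that $\ell'\ge\ell$ by (3.6). By (3.2),

$$C_j=\varepsilon^2(\ell'+1-c_j)\ge0,\qquad N_j=(1+\rho)(\rho+\gamma_j)\in[0,4],\qquad D_j\ge\frac{\rho(\rho-r)}\eta+\varepsilon(c_j-2).$$

Write $\sqrt{C_1N_2}-\sqrt{C_2N_1}=X-Y$, where

$$X=\sqrt{N_2}\big(\sqrt{C_1}-\sqrt{C_2}\big)\ge0,\qquad Y=\sqrt{C_2}\big(\sqrt{N_1}-\sqrt{N_2}\big)\ge0.$$

Condition (3.4) for $(c,\ell')$ gives $X^2\le4\varepsilon^2(c_1-2)(c_2-2)\le4D_1D_2$.

To bound $Y$, put $\Delta=d(K-1)=D_2-D_1$. Since $dK\le1+\rho$,

$$\big(\sqrt{N_1}-\sqrt{N_2}\big)^2\le\frac{(N_1-N_2)^2}{N_1}=\frac{(1+\rho)\Delta^2}{1+\rho-d}\le dK\Delta.$$

Moreover, $C_2\le2\rho(\rho+r)/\eta$ and $(\rho+r)dK=2(\rho-r)$. Hence $Y^2\le4\rho(\rho-r)\Delta/\eta\le4D_1D_2$.

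Thus (3.1) holds and $|\lambda|\le\rho$, a contradiction. □

It remains to treat the eigenvalue $1$. The argument is that of [8, Theorem 3.3].

**Theorem 3.3** *For all parameters and all problems in $\mathcal P$, $\operatorname{index}(I-T)=1$. Hence the iteration is semi-convergent whenever $\nu(T)<1$.*

*Proof* Suppose $M^{-1}\mathcal Az$ lies in the null space of $\mathcal A$. Since $A$ is positive real, this vector equals $(0,\varphi)$ with $B\varphi=0$. Then $\mathcal Az=M(0,\varphi)=(0,Q\varphi/e)$, so $Q\varphi$ is in the range of $B^T$. Therefore $\varphi^TQ\varphi=0$ and $\varphi=0$. □

## 4 The optimal iteration parameters

Throughout this section, $\phi=1-1/\kappa$ and $\psi=1-1/K$. We call the parameters *semidefinite* if $w\tau_1\tau_2\kappa\le1$. For $d,e>0$, this says that the (2,2) block of $M$ is positive semidefinite on the whole class. All parameters (2.3) are semidefinite.

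**Lemma 4.1** *Let $0<\rho<1$. If some parameters give $\nu_{\mathcal S}\le\rho$, then*

$$K(1-\rho)\le1+\rho,\tag{4.1}$$

$$(\kappa-1)(1-\rho)^2(K+K\rho-1)\le4\rho^2,\tag{4.2}$$

$$\phi(1+\rho)\big[(1+\rho)\psi+\rho(1-\rho)\big]\le4\rho^2.\tag{4.3}$$

*If these parameters are semidefinite, then also*

$$(1+\rho)\phi\psi\le2\rho^2.\tag{4.4}$$

*Proof* Take $A=aI_2$ and $B=\operatorname{diag}(\sqrt g,0)$, with $a\in[1,K]$ and $g\in[1,\kappa]$. The eigenvalues of $T$ other than $1$ are $1-da$ and the zeros of $\chi_{a,g}$. Thus $d\ge1-\rho$ and $dK\le1+\rho$, which gives (4.1).

Put $W=w\kappa$, $D_1=D(\chi_{1,\kappa})\ge0$ and $D_2=D(\chi_{K,\kappa})\ge0$. By (2.2),

$$D(\chi_{a,\kappa})=t(a,\kappa)-(1-\rho^2+W),\qquad\kappa\,t(a,1)=(\kappa-1)da+t(a,\kappa).$$

By Lemma 3.1(a), the numbers $N(\chi_{1,\kappa})$, $D(\chi_{1,1})$ and $C(\chi_{K,1})$ are nonnegative. These three conditions read

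$$\rho W\le\rho(1+\rho)^2-(1+\rho)D_1,\tag{4.5}$$

$$(\kappa-1)(1-\rho^2-d)\le D_1,\tag{4.6}$$

$$(\kappa-1)(dK-1+\rho)+D_2\le\frac{\rho W}{1-\rho}-\rho(1-\rho).\tag{4.7}$$

Let $L>0$ be any number with

$$LD_1\le D_2+\frac{1+\rho}{1-\rho}D_1.\tag{4.8}$$

Insert (4.5) into (4.7), and then use (4.8) and (4.6). We obtain

$$dK-1+\rho+L(1-\rho^2-d)\le\frac{4\rho^2}{(1-\rho)(\kappa-1)}.\tag{4.9}$$

By (4.1) we may take $L=K$, and this gives (4.2).

For $L\ge K$, the left side of (4.9) is nonincreasing in $d$. Since $d\le(1+\rho)/K$,

$$2\rho+L(1+\rho)(\psi-\rho)\le\frac{4\rho^2}{(1-\rho)(\kappa-1)}.$$

The choice $L=(1+\rho)/(1-\rho)$ gives (4.3). For semidefinite parameters, $D_2-D_1=d(K-1)(1-W\tau_1\tau_2)\ge0$. Then $L=2/(1-\rho)$ satisfies (4.8) and gives (4.4). □

We distinguish three cases. In each, $\rho_{opt}$ is the root in $(0,1)$ of the stated equation.

| Case | Range | Equation for $\rho=\rho_{opt}$ | $r$ | $d$ |
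|---|---|---|---|---|
| I | $K\le\frac{\kappa+1}2$ | $(\kappa-1)(1-\rho)^2(K+K\rho-1)=4\rho^2$ | $\rho$ | $1-\rho^2$ |
| II | $\frac{\kappa+1}2<K<2\kappa-1$ | $(1+\rho)\phi\psi=2\rho^2$ | $\kappa(1-\rho)-1$ | $\frac{1+\rho}K$ |
| III | $K\ge2\kappa-1$ | $\rho=\frac{K-1}{K+1}$ | $0$ | $1-\rho$ |

The roots exist and are unique. Indeed, on $(0,1)$ the function $(1-\rho)^2(K+K\rho-1)/\rho^2$ decreases from $\infty$ to $0$, and $G(\rho)=2\rho^2/(1+\rho)$ increases from $0$ to $1$.

**Theorem 4.1** *Let $K,\kappa>1$. The TMSSOR method (2.3)–(2.4), with $\rho,r,d$ from the table, is semi-convergent on $\mathcal S$ and has $\nu_{\mathcal S}=\rho_{opt}$. Moreover:*

(a) *In Cases I and III, no parameters give a smaller $\nu_{\mathcal S}$. In Case I the minimizer $(d,e,\tau_1,\tau_2)$ is unique.*

(b) *In Case II, no semidefinite parameters give a smaller $\nu_{\mathcal S}$. The semidefinite minimizer is unique up to exchanging $\tau_1$ and $\tau_2$.*

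(c) *In Case II, arbitrary parameters with $\nu_{\mathcal S}<1$ satisfy*

$$\ln\frac1{\rho_{opt}}\ge\Big(1-\min\Big\{\frac1{10},\frac2{5(K+1)}\Big\}\Big)\ln\frac1{\nu_{\mathcal S}}.$$

*Proof* We first check the hypotheses of Theorem 3.1. Put $\rho=\rho_{opt}$ and $\rho_0=(\kappa-1)/(\kappa+1)$.

*Case I.* Here $\gamma_1=\rho^2$ and $\rho-\gamma_2=(1-\rho)(K+K\rho-1)$, so (C2) and (C3) are equalities. Inequality (4.2) at $\rho_0$ is equivalent to $K\le(\kappa+1)/2$. Hence $\rho\le\rho_0$, and

$$\rho-\gamma_2=\frac{4\rho^2}{(\kappa-1)(1-\rho)}\le2\rho.$$

This gives (C1), and also $K\le1/(1-\rho)$.

*Case II.* The range of $K$ is equivalent to $G(\rho_0)<\phi\psi<G(\phi)$. Hence $\rho_0<\rho<\phi$, which means $0<r<\rho$. We have $\gamma_2=-\rho$ and $\gamma_1=2\rho^2/\phi-\rho<\rho$. Substitution shows that (C2) and (C3) are equalities.

*Case III.* Here $\gamma_1=\rho=-\gamma_2$. Both (C2) and (C3) reduce to $\rho\ge\phi$, which is $K\ge2\kappa-1$.

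Thus $\nu_{\mathcal S}\le\rho_{opt}$. The lower bounds in the three cases are (4.2), (4.4) and (4.1), respectively.

For uniqueness, note that a minimizer in Case I or II makes (4.5)–(4.8) equalities. In Case I, $L=K<(1+\rho)/(1-\rho)$ forces $D_1=D_2=0$, and (4.6) determines $d$. In Case II, $L=2/(1-\rho)>K$ forces $d=(1+\rho)/K$ and $D_2=D_1$, and (4.6) determines $D_1$. In both cases (4.5) determines $W$. Then $t(1,\kappa)$ and $t(K,\kappa)$ are known, and they determine $\tau_1+\tau_2$ and $\tau_1\tau_2$.

For (c), we may assume $\nu:=\nu_{\mathcal S}<\rho_{opt}$. Put $\varepsilon=1-\nu$. By (4.1), $\varepsilon\le2/(K+1)$ and $\nu\ge\psi(1+\nu)/2$. Inserting the latter into (4.3) gives

$$G(\nu)\ge\phi\psi\,\frac{(1+\nu)(3-\nu)}4=G(\rho_{opt})\Big(1-\frac{\varepsilon^2}4\Big).$$

Since $G(z)/z^{3/2}$ increases on $(0,1)$,

$$\ln\frac{\rho_{opt}}\nu\le-\frac23\ln\Big(1-\frac{\varepsilon^2}4\Big)\le\frac23\,\varepsilon^2\ln\frac43<\frac{\varepsilon^2}5.$$

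Finally, $\ln(1/\nu)=-\ln(1-\varepsilon)\ge\max\{\varepsilon,2\varepsilon^2\}$, and (c) follows. □

*Remark 4.1* As $K\to1$, the factor tends to the value $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of [1, 8]. In Case I the optimal method is a scaled MSSOR method, whereas the semidefinite optimum in Case II requires $\beta\ne1$. In Case III the constraint does not slow the iteration: $\rho_{opt}$ is the optimal Richardson factor for $Ax=b$ alone. This factor and threshold agree with those of the different algorithm in [12].

*Remark 4.2* For inexact GSOR, the zeros of $\chi_{a,g}$ have product $1-da$, so $\nu_{\mathcal S}^2\ge(K-1)/(K+1)$. In Case III, TMSSOR is therefore at least twice as fast per step. However, it uses two solves with $P$ per step instead of one.

We turn to $\mathcal P$. Let $a$ lie in the closed disc with diameter $[1,K]$, and let $g\in[1,\kappa]$. The problem

$$A=\begin{pmatrix}\operatorname{Re}a&\operatorname{Im}a\\-\operatorname{Im}a&\operatorname{Re}a\end{pmatrix}\oplus1,\qquad B=\sqrt g\,I_2\oplus0\tag{4.10}$$

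belongs to $\mathcal P$, and the zeros of $\chi_{a,g}$ are eigenvalues of its iteration matrix. Direct sums of such problems also belong to $\mathcal P$.

**Theorem 4.2** *Let $K,\kappa>1$, and let $\rho_*$ be the infimum of $\nu_{\mathcal P}$ over all parameters.*

(a) *We have*

$$\frac12\max\Big\{K+1,\sqrt{(2K-1)(\kappa-1)}\Big\}\le\frac1{1-\rho_*}\le\frac{3K+1}2+\frac12\sqrt{(3K-1)(\kappa-1)}.$$

(b) *For fixed $K$,*

$$\lim_{\kappa\to\infty}\sqrt\kappa\,(1-\rho_*)=\frac2{\sqrt{\Lambda(K)}}.$$

(c) *If $K\ge2\kappa-1$, then $\rho_*=(K-1)/(K+1)$, attained by the parameters of Case III.*

*Proof* (a) The lower bound follows from (4.1), (4.2) and $K+K\rho-1\ge\rho(2K-1)$. The upper bound is Theorem 3.2 with $(c,\ell)=(3,3K-1)$.

(b) Theorem 3.2 with $\ell=\Lambda(K)$ shows that the lower limit is at least $2/\sqrt{\Lambda(K)}$. Suppose the upper limit is larger. Then there are $\theta>4/\Lambda(K)$, a sequence $\kappa\to\infty$, and parameters with $\nu_{\mathcal P}\le\rho=1-\varepsilon$, where $\varepsilon^2=\theta/\kappa$.

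Put $a_1=1$ and $a_2=K$. The zeros of $\chi_{a_j,\kappa}$ lie in the open unit disc, so $0<w\kappa\le4$ and $|t(a_j,\kappa)|\le4$. Also $0<dK\le2$. Hence $t(a_j,1)=da_j+O(\varepsilon^2)$. The numbers of $\chi_{a_j,1}$ are therefore

$$C_j=\varepsilon^2-\varepsilon da_j+w+O(\varepsilon^3),\qquad D_j=da_j-2\varepsilon+O(\varepsilon^2),\qquad N_j=4\rho^2-C_j-2D_j.$$

From $C_2\ge0$ we get $d=O(\varepsilon)$. Along a subsequence, $d/\varepsilon\to c$ and $w/\varepsilon^2\to\ell\le4/\theta<\Lambda(K)$.

The polynomial $\chi_{a,1}$ is affine in $a$. So (4.10) and Lemma 3.1(b) give $C_j,D_j\ge0$ and (3.1). In the limit these conditions become (3.4), which contradicts the minimality of $\Lambda(K)$.

(c) For $f_{\gamma_1}$ and $f_{\gamma_2}$ in Case III, the six numbers (3.2) are nonnegative, as in Theorem 3.1. They satisfy $N_2=0$, $C_2=2D_1$ and $N_1\le2D_2$. Thus (3.1) holds, and Lemma 3.2 gives $\nu_{\mathcal P}\le(K-1)/(K+1)$. The reverse inequality is (4.1). □

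The last theorem shows what is lost by dropping the third parameter, or by solving exactly.

**Theorem 4.3** *For all $K,\kappa>1$ there is a problem in $\mathcal P$ on which both of the following hold.*

(a) *Inexact GSOR, with any $d,e$, has*

$$1-\nu(T)\le\frac4{(K+1)\sqrt\kappa}.$$

(b) *The TMSSOR method of [8], with exact solves by $A$, any $\alpha,\beta,\omega$ for which it is defined, and any positive multiple of the given $Q$, has*

$$1-\nu(T)\le\frac2{(K-1)\kappa}.$$

*Proof* Take the direct sum of the problems (4.10) for the pairs $(a,g)$ used below. These pairs do not depend on the parameters. In each part, suppose $\nu(T)\le\rho$ with $0<\rho<1$.

(a) Here $\chi_{a,g}=\lambda^2-(2-da-wg)\lambda+1-da$. The pair $(1,1)$ gives $d\ge1-\rho^2$. Then $\chi_{K,1}(\rho)\ge0$ gives

$$\rho w\ge(1-\rho)(dK-1+\rho)\ge(1-\rho)^2K\rho.$$

Next take $g=\kappa$, and let $a$ be the point of largest argument in the disc. It satisfies $(\operatorname{Re}a)^2/|a|^2=4K/(K+1)^2$.

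The zeros of $\lambda^2-p_1\lambda+p_0$ lie in the open unit disc if and only if $|p_1-\bar p_1p_0|<1-|p_0|^2$ [8, Lemma 3.1]. With $H=1-|1-da|^2\le2d\operatorname{Re}a$, this condition reads $|H-w\kappa da|<H$. Squaring yields $w\kappa<4(\operatorname{Re}a)^2/|a|^2$. Therefore

$$(1-\rho)^2\le\frac wK<\frac{16}{(K+1)^2\kappa}.$$

(b) Let $d,w$ be as in Sect. 2 with $\sigma_P=1$, and put $p=1-d$. For each nonzero eigenvalue $\mu$ of $Q^{-1}B^TA^{-1}B$, the zeros of

$$\lambda^2-(1+p-w\mu)\lambda+p$$

are eigenvalues of $T$ different from $1$ [8, Theorem 3.1]. In particular $|p|\le\rho^2$. In (4.10) we have $\mu=g/a$, and $1/a$ ranges over the disc with diameter $[1/K,1]$. So we may include $\mu_1=1/K$ and a value $\mu_2$ with $\operatorname{Im}\mu_2=\kappa(K-1)/(2K)$.

For $\mu_1$, the polynomial is nonnegative at $\rho$, which gives $w\mu_1\ge(1-\rho)(1-p/\rho)>0$.

For $\mu_2$, let $\lambda$ be a zero of larger modulus, so that $\lambda\ne0$ and $|p|\le|\lambda|^2$. The function $z-p/z$ increases for $z\ge\sqrt{|p|}$. Hence

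$$w\operatorname{Im}\mu_2=\Big|\operatorname{Im}\Big(\lambda+\frac p\lambda\Big)\Big|\le|\lambda|-\frac p{|\lambda|}\le\rho-\frac p\rho\le1-\frac p\rho.$$

Division gives $1-\rho\le\mu_1/\operatorname{Im}\mu_2$, as claimed. □

## 5 Examples

The following values are evaluations of the formulas above, not results of computer experiments.

*Example 5.1* For symmetric $A$, Theorem 4.1 and (2.4) give these parameters, with $\alpha=1/2$.

| $K$ | $\kappa$ | Case | $\rho_{opt}$ | $r$ | $d$ | $\omega$ | $\beta$ |
|---|---|---|---|---|---|---|---|
| 5/3 | 33 | I | 4/5 | 4/5 | 9/25 | 1/5 | 1 |
| 9/4 | 5/2 | II | 1/2 | 1/4 | 2/3 | 1/2 | 5/7 |
| 9 | 5 | III | 4/5 | 0 | 1/5 | 1/5 | 1/5 |

*Example 5.2* Take $K=100$, $\kappa=10^4$ and $(c,\ell)=(3,299)$. By Theorem 3.2, inexact TMSSOR has $1/(1-\nu(T))<1016$ on every problem in $\mathcal P$. On the problem of Theorem 4.3, this quantity is at least $2525$ for every semi-convergent inexact GSOR iteration. It is at least $495\,000$ for every semi-convergent TMSSOR iteration with exact solves and the same $Q$.

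## 6 Conclusion

The third parameter of TMSSOR acts on the error of the inner solve. For symmetric $A$, we found globally optimal worst-case parameters when $K\le(\kappa+1)/2$ or $K\ge2\kappa-1$, and the optimal semidefinite parameters in between. For positive real $A$, a symmetric approximation of $A$ gives $O(K+\sqrt{K\kappa})$ steps per digit. Neither inexact GSOR nor exact TMSSOR with the same $Q$ attains this bound uniformly.

Two exact values remain undetermined. One is the unrestricted optimum in Case II, whose rate is located here to within 10%. The other is the optimum on $\mathcal P$ for finite $\kappa>(K+1)/2$.
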